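# A short proof of the limit theorems for local linear M-estimators in spatial fixed-design models

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen and Zhang (2010) studied local linear M-estimation with a convex loss on a regular grid. Their errors form a strictly stationary field that is strongly mixing uniformly over all pairs of index sets, and their score has a moment of order greater than two. We give a short, self-contained proof of their theorems on weak consistency, strong consistency and asymptotic normality. One moment inequality serves all three. No truncation, exponential inequality or uniform approximation is used, and their conditions on the mixing rate are not needed. The normal limit with the explicit bias term requires the bandwidth condition $n_1n_2h^6=O(1)$, which the original statement omits. We show that this condition is necessary, and we give an expansion that holds without it.

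**Keywords** Asymptotic normality · Complete convergence · Fixed design · Local linear M-estimator · Maximal correlation · Mixing random field

## 1 Introduction

Images and other gridded measurements are often modelled as a smooth surface observed with spatially dependent noise. For random covariates, Hallin et al. (2004) developed local linear regression for such data, and Lin et al. (2009) treated a robust version. For a fixed design, El Machkouri and Stoica (2010) proved asymptotic normality of the kernel estimator by Lindeberg's method. The local linear M-estimator in a fixed design was studied by Chen and Zhang (2010), cited below as CZ.

For $\mathbf n=(n_1,n_2)$, put $|\mathbf n|=n_1n_2$ and $\Lambda_{\mathbf n}=\{1,\dots,n_1\}\times\{1,\dots,n_2\}$. The index $\mathbf n$ runs through a fixed infinite set on which $n_1/n_2$ and $n_2/n_1$ are bounded, and limits are taken as $\min(n_1,n_2)\to\infty$. The model is

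$$Y_{\mathbf i}=m(\mathbf x_{\mathbf i})+\varepsilon_{\mathbf i},\qquad \mathbf x_{\mathbf i}=(i_1/n_1,\,i_2/n_2)^\top,\quad \mathbf i\in\Lambda_{\mathbf n},\tag{1.1}$$

where $\{\varepsilon_{\mathbf i},\mathbf i\in\mathbf Z^2\}$ is strictly stationary. Write $\mathcal B(S)=\sigma(\varepsilon_{\mathbf i},\mathbf i\in S)$, and let $d$ be the Euclidean distance. Throughout we impose the mixing condition of CZ: for some function $\varphi(t)\downarrow0$ and all $S,S'\subset\mathbf Z^2$,

$$|P(A\cap B)-P(A)P(B)|\le\varphi(d(S,S')),\qquad A\in\mathcal B(S),\ B\in\mathcal B(S').\tag{1.2}$$

The proof in CZ has three main parts. Strong consistency comes from a truncation and an exponential inequality of Lee et al. (2004). Normality of the score comes from a second truncation and a random field version, stated without proof, of a central limit theorem of Utev (see Peligrad and Utev 1997). The passage to the estimator uses uniform approximations of the criterion and of its gradient, with a separate argument for the rate of convergence. The convexity lemmas of Hjort and Pollard (1993) would shorten the third part but leave the first two. General central limit theorems, such as those of Peligrad (1996) and Bradley and Tone (2017), have further hypotheses and substantial proofs of their own.

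Our aim is a short proof that uses only the textbook facts listed in the Appendix. It starts from the observation that, under (1.2), a centred sum over $N$ sites has $L^p$ norm $O(\sqrt N)$. Markov's inequality then gives both forms of consistency. Cutting the kernel window into a slowly growing number of strips gives normality of the score. The estimator is located by evaluating the score at finitely many points.

The ideas behind the lemmas come from earlier work. Lemma 4.1, and its proof by summing distant translates, are due to Bradley (1993). The use of interpolation and random signs in Lemma 4.2 follows Bryc and Smoleński (1993); see also Bradley (1992) and Peligrad and Gut (1999). Lemma 4.3 is a finite form of the monotonicity argument of Minty (1962), close in purpose to Ritov (1987) and Hjort and Pollard (1993). Lemma 4.4 uses Bernstein's blocking method. Our contribution is to reduce the theorems of CZ to these four short arguments, and in doing so to weaken their hypotheses and correct their statements.

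Section 2 defines the estimator and compares our assumptions with those of CZ. Section 3 states the results, and Sect. 4 proves them.

## 2 Local linear M-estimator and assumptions

Fix $\mathbf x_0=(x_{01},x_{02})^\top\in(0,1)^2$, a kernel $K$ and positive bandwidths $h=h_{\mathbf n}\to0$. Put $\mathbf v(\mathbf u)=(1,-\mathbf u^\top)^\top$ and

$$N=|\mathbf n|h^2,\qquad \mathbf u_{\mathbf i}=(\mathbf x_0-\mathbf x_{\mathbf i})/h,\qquad K_{\mathbf i}=K(\mathbf u_{\mathbf i}),\qquad \mathbf v_{\mathbf i}=\mathbf v(\mathbf u_{\mathbf i}).$$

The target is $\mathbf r_0=(m(\mathbf x_0),hm'(\mathbf x_0)^\top)^\top$. The estimator $\widehat{\mathbf r}=(\widehat m_{\mathbf n}(\mathbf x_0),h\widehat m'_{\mathbf n}(\mathbf x_0)^\top)^\top$ is any measurable minimizer of

$$L_{\mathbf n}(\mathbf r)=\frac1N\sum_{\mathbf i\in\Lambda_{\mathbf n}}K_{\mathbf i}\,\rho(Y_{\mathbf i}-\mathbf v_{\mathbf i}^\top\mathbf r),\qquad \mathbf r\in\mathbf R^3.\tag{2.1}$$

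With $\psi$ a derivative of the loss $\rho$, the corresponding estimating equation is

$$\sum_{\mathbf i\in\Lambda_{\mathbf n}}K_{\mathbf i}\mathbf v_{\mathbf i}\,\psi(Y_{\mathbf i}-\mathbf v_{\mathbf i}^\top\mathbf r)=\mathbf 0.\tag{2.2}$$

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_p$ for the $L^p$ norm, and $C$ for constants that do not depend on $\mathbf n$. Our assumptions are as follows.

- **(B1)** $m$ is twice continuously differentiable near $\mathbf x_0$.
- **(B2)** $K\ge0$ is a bounded, almost everywhere continuous probability density that vanishes outside $[-1,1]^2$.
- **(B3)** $\rho:\mathbf R\to\mathbf R$ is convex, and $\psi$ lies between its left and right derivatives.
- **(B4)** $E\psi(\varepsilon_{\mathbf 0}+z)=A_1z+o(z)$ as $z\to0$, where $A_1>0$.
- **(B5)** For some $p=2+\gamma>2$, $\|\psi(\varepsilon_{\mathbf 0})\|_p<\infty$ and $\|\psi(\varepsilon_{\mathbf 0}+z)-\psi(\varepsilon_{\mathbf 0})\|_p\to0$ as $z\to0$.
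- **(B6)** The series $\sigma^2=\sum_{\mathbf j\in\mathbf Z^2}E\psi(\varepsilon_{\mathbf 0})\psi(\varepsilon_{\mathbf j})$ converges absolutely, and $\sigma^2>0$.

Note that (B4) and (B5) give $E\psi(\varepsilon_{\mathbf 0})=0$.

*Remark 2.1* Conditions (B1)–(B6) follow at once from (A1)–(A3) and (A5)–(A7) of CZ. We do not use their condition (A4) on the discontinuities of $\psi$, the Lipschitz continuity of $K$, or their rate condition (A8), namely $\sum_k k\varphi(k)^{\gamma/(2+\gamma)}<\infty$.

*Remark 2.2* For strong consistency CZ add a condition (A9). One of its three requirements is that $q_1q_2h^2/(|\mathbf n|^\beta\log|\mathbf n|)\to\infty$ for some $\beta\in(2/p,1)$ and some $1\le q_k\le n_k$. This forces $N\ge|\mathbf n|^\beta$ for all but finitely many $\mathbf n$. Since $\beta p/2>1$, it follows that

$$\sum_{\mathbf n}(|\mathbf n|h^2)^{-p/2}<\infty.\tag{2.3}$$

We use no other consequence of (A9).

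*Remark 2.3* By convexity, every root of (2.2) minimizes (2.1), so our results cover all roots. Conversely, every minimizer is a root when $\psi$ is continuous. When $\psi$ jumps, an exact root may not exist. For example, there is none if $\psi(z)=\tau-I(z\le0)$ with $\tau$ irrational and the weights $K_{\mathbf i}$ are rational and not all zero. The existence of solutions asserted in CZ must then be read as $\mathbf 0\in\partial L_{\mathbf n}(\widehat{\mathbf r})$, that is, as the existence of minimizers.

## 3 Main results

We begin with consistency.

**Theorem 3.1** *Assume* (1.2), (B1)–(B5) *and $n_kh\to\infty$ for $k=1,2$. Then* (2.1) *has a minimizer for all large $\mathbf n$, and for every $\delta>0$,*

$$P(\|\widehat{\mathbf r}-\mathbf r_0\|\ge\delta)=O(N^{-p/2}).\tag{3.1}$$

*In particular, $\widehat{\mathbf r}-\mathbf r_0\to\mathbf 0$ in probability. If* (2.3) *also holds, then $\widehat{\mathbf r}-\mathbf r_0\to\mathbf 0$ almost surely.*

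The limit law involves

$$\mathbf U=\int K\mathbf v\mathbf v^\top d\mathbf u,\qquad \mathbf V=\int K^2\mathbf v\mathbf v^\top d\mathbf u,\qquad \mathbf M=\int(\mathbf u^\top m''(\mathbf x_0)\mathbf u)\,K\mathbf v\,d\mathbf u.$$

The matrices $\mathbf U$ and $\mathbf V$ are positive definite, because a density cannot be carried by a line.

**Theorem 3.2** *Assume* (1.2), (B1)–(B6) *and $n_kh\to\infty$ for $k=1,2$. Then*

$$\widehat{\mathbf r}-\mathbf r_0=\tfrac12h^2\mathbf U^{-1}\mathbf M+N^{-1/2}A_1^{-1}\mathbf U^{-1}\boldsymbol\xi_{\mathbf n}+o_P(h^2+N^{-1/2}),\tag{3.2}$$

*where $\boldsymbol\xi_{\mathbf n}=N^{-1/2}\sum_{\mathbf i\in\Lambda_{\mathbf n}}K_{\mathbf i}\mathbf v_{\mathbf i}\psi(\varepsilon_{\mathbf i})\xrightarrow{d}\mathcal N(\mathbf 0,\sigma^2\mathbf V)$. If moreover $|\mathbf n|h^6=O(1)$, then*

$$\sqrt{|\mathbf n|h^2}\left[\begin{pmatrix}\widehat m_{\mathbf n}(\mathbf x_0)-m(\mathbf x_0)\\ h(\widehat m'_{\mathbf n}(\mathbf x_0)-m'(\mathbf x_0))\end{pmatrix}-\frac12h^2\mathbf U^{-1}\mathbf M\right]\xrightarrow{d}\mathcal N\!\left(\mathbf 0,\ \frac{\sigma^2}{A_1^2}\mathbf U^{-1}\mathbf V\mathbf U^{-1}\right).\tag{3.3}$$

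*Remark 3.1* CZ state (3.3) without the condition $|\mathbf n|h^6=O(1)$. They use it implicitly in their Lemma 4.4, where a bias error $o(h^2)$ is discarded after multiplication by $\sqrt N$. Example 3.1 shows that their statement is false for every bandwidth sequence that violates the condition. Thus Theorem 3.2 proves their statement for exactly those bandwidth sequences for which it is true.

*Remark 3.2* The dimension enters the proofs only through counting. They apply on $\mathbf Z^d$ with $N=|\mathbf n|h^d$, and the condition for the normal limit becomes $|\mathbf n|h^{d+4}=O(1)$.

*Example 3.1* (least squares) Take $\rho(z)=z^2$, independent standard normal errors and $K(\mathbf u)=(1-|u_1|)_+(1-|u_2|)_+$. Suppose that $h\to0$ and $n_kh\to\infty$, but $|\mathbf n|h^6$ is unbounded. Pass to a subsequence along which $h$ and $\eta=(|\mathbf n|h^6)^{-1/4}$ both decrease strictly to zero. Choose a continuous even function $\omega$, nondecreasing on $[0,\infty)$, with $\omega(0)=0$ and $\omega(h/4)=\eta$ along this subsequence.

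Let $m(\mathbf x)=f(x_1-x_{01})$, where $f''=\omega$ and $f(0)=f'(0)=0$. Conditions (A1)–(A8) of CZ hold, and $\mathbf r_0=\mathbf M=\mathbf 0$. Also $m\ge0$, and $m(\mathbf x)\ge\eta h^2/32$ when $|x_1-x_{01}|\ge h/2$. The first coordinate of (2.2) therefore gives, for some $c>0$,

$$C\|\widehat{\mathbf r}\|\ge\frac1N\sum_{\mathbf i}K_{\mathbf i}\mathbf v_{\mathbf i}^\top\widehat{\mathbf r}=\frac1N\sum_{\mathbf i}K_{\mathbf i}Y_{\mathbf i}\ge c\eta h^2+O_P(N^{-1/2}).$$

Since $\sqrt N\eta h^2=1/\eta\to\infty$, the limit (3.3) fails.

*Example 3.2* (quantiles) Let $\psi(z)=\tau-I(z\le0)$ with $0<\tau<1$. Suppose that the error distribution function satisfies $F(0)=\tau$ and $F'(0)>0$. Then (B4) holds with $A_1=F'(0)$, and (B5) holds for every $p>2$. Under (1.2), (B1) and (B2), the estimator is therefore strongly consistent whenever $h\to0$ and $|\mathbf n|h^2\ge|\mathbf n|^c$ for some $c>0$.

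## 4 Proofs

Let $S_1,\dots,S_k$ be at mutual distance at least $q$, and let $f_j$ be complex, $\mathcal B(S_j)$-measurable and bounded by 1. Applying Lemma A to real and imaginary parts, and removing one factor at a time, gives

$$\Big|E\prod_{j=1}^kf_j-\prod_{j=1}^kEf_j\Big|\le16(k-1)\varphi(q).\tag{4.1}$$

The first two lemmas use only strict stationarity and (1.2).

**Lemma 4.1** *Let $S,S'$ be finite with $d(S,S')\ge q$. If $X\in L^2(\mathcal B(S))$ and $Y\in L^2(\mathcal B(S'))$ are real, then*
$$|\mathrm{Cov}(X,Y)|\le44\,\varphi(q)\|X\|_2\|Y\|_2.$$

*Proof* We may assume that $X$ and $Y$ have mean 0 and variance 1, and that $r=EXY\ge0$. For $1\le j\le k$, let $X_j,Y_j$ be the same functions of the field shifted by $(jD,0)$. For large integers $D$, the union of the shifts of $S$ is at distance at least $q$ from the union of the shifts of $S'$. So (4.1), with two factors, gives

$$\Big|Ee^{\mathrm i\sum_j(X_j-Y_j)/\sqrt k}-Ee^{\mathrm i\sum_jX_j/\sqrt k}\,Ee^{-\mathrm i\sum_jY_j/\sqrt k}\Big|\le16\varphi(q).$$

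Let $D\to\infty$ with $k$ fixed. By (4.1) each expectation factorizes in the limit, and stationarity yields

$$\Big|\big(Ee^{\mathrm i(X-Y)/\sqrt k}\big)^k-\big(Ee^{\mathrm iX/\sqrt k}\big)^k\big(Ee^{-\mathrm iY/\sqrt k}\big)^k\Big|\le16\varphi(q).$$

As $k\to\infty$, the left side tends to $e^{r-1}-e^{-1}$, which is at least $r/e$. Finally, $16e<44$. □

**Lemma 4.2** *Let $2<p<\infty$. There is a constant $C$, depending only on $p$ and $\varphi$, such that for every finite $S$ and all real centred variables $X_{\mathbf i}=f_{\mathbf i}(\varepsilon_{\mathbf i})\in L^p$,*

$$\Big\|\sum_{\mathbf i\in S}X_{\mathbf i}\Big\|_p\le C\sqrt{\mathrm{Card}(S)}\,\max_{\mathbf i\in S}\|X_{\mathbf i}\|_p.$$

*Proof* Let $S_1,S_2$ be finite with $d(S_1,S_2)\ge q$. On $\mathcal B(S_1)$-measurable variables define $QX=E(X\mid\mathcal B(S_2))-EX$. For real $X$ we have $\|QX\|_2^2=\mathrm{Cov}(X,QX)$, so $Q$ has norm at most $44\varphi(q)$ on $L^2$, real or complex. It has norm at most 2 on $L^\infty$. By Lemma B we can fix an integer $q$, depending only on $p$ and $\varphi$, for which its norm on $L^p$ is at most $1/2$.

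Let $X\in L^p(\mathcal B(S_1))$ and $Y\in L^p(\mathcal B(S_2))$ be centred. The identity $Y=QX-E(X-Y\mid\mathcal B(S_2))$ gives $\|Y\|_p\le\frac12\|X\|_p+\|X-Y\|_p$. Adding the symmetric inequality, we obtain

$$\|X+Y\|_p\le\|X\|_p+\|Y\|_p\le4\|X-Y\|_p.$$

Suppose first that $S$ lies in one coset of $q\mathbf Z^2$. Any choice of signs $s_{\mathbf i}=\pm1$ splits $S$ into two sets at distance at least $q$, so $\|\sum X_{\mathbf i}\|_p\le4\|\sum s_{\mathbf i}X_{\mathbf i}\|_p$. Average the $p$th power over all choices of signs. Lemma C and Jensen's inequality give

$$E\Big|\sum X_{\mathbf i}\Big|^p\le CE\Big(\sum X_{\mathbf i}^2\Big)^{p/2}\le C\,\mathrm{Card}(S)^{p/2}\max E|X_{\mathbf i}|^p.$$

For general $S$, apply the triangle inequality over the $q^2$ cosets. □

The next lemma is deterministic. Put $\mathbf J=A_1\mathbf U$, let $\lambda>0$ be its least eigenvalue, and set $\kappa=\lambda/(3+3\|\mathbf J\|)<1$. We call $T$ an $\eta$-net for a set if every point of that set is within $\eta$ of some point of $T$.

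**Lemma 4.3** *Let $\mathbf w,\mathbf y\in\mathbf R^3$ and $\delta>0$, and let $T$ be a $\kappa\delta$-net for the sphere with centre $\mathbf y$ and radius $\delta$. Suppose that $G:T\to\mathbf R^3$ satisfies*

$$(\mathbf w-\mathbf s)^\top G(\mathbf s)\ge0\quad\text{and}\quad\|G(\mathbf s)-\mathbf J(\mathbf y-\mathbf s)\|\le\kappa\delta\qquad\text{for all }\mathbf s\in T.$$

*Then $\|\mathbf w-\mathbf y\|<2\delta$.*

*Proof* Otherwise $\mathbf w=\mathbf y+(\delta+\ell)\mathbf e$ with $\|\mathbf e\|=1$ and $\ell\ge\delta$. Choose $\mathbf s\in T$ within $\kappa\delta$ of $\mathbf y+\delta\mathbf e$. Then $(\mathbf w-\mathbf s)/\ell=\mathbf e+\mathbf a$ and $G(\mathbf s)/\delta=-\mathbf J\mathbf e+\mathbf b$, where $\|\mathbf a\|\le\kappa$ and $\|\mathbf b\|\le(1+\|\mathbf J\|)\kappa$. This gives the contradiction

$$0\le(\mathbf e+\mathbf a)^\top(-\mathbf J\mathbf e+\mathbf b)\le-\lambda+(2+3\|\mathbf J\|)\kappa<0.\qquad\square$$

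We now turn to the model. Define $\mathbf u_{\mathbf i}$ by the same formula for all $\mathbf i\in\mathbf Z^2$. The window $W=\{\mathbf i:\mathbf u_{\mathbf i}\in[-1,1]^2\}$ is a rectangle of $O(N)$ sites, and it lies in $\Lambda_{\mathbf n}$ for large $\mathbf n$. From now on, sums over $\mathbf i$ run over $W$.

The points $\mathbf u_{\mathbf i}$ form a grid whose cells have area $1/N$ and diameter tending to zero. Let $f,g$ be bounded, almost everywhere continuous and zero outside $[-1,1]^2$. Dominated convergence, applied to step functions on this grid, gives

$$\frac1N\sum_{\mathbf i}f(\mathbf u_{\mathbf i})g(\mathbf u_{\mathbf i+\mathbf j})\to\int fg\qquad\text{for each fixed }\mathbf j\in\mathbf Z^2.\tag{4.2}$$

Put $\widehat{\mathbf t}=\widehat{\mathbf r}-\mathbf r_0$, $\mathbf B=\frac12\mathbf U^{-1}\mathbf M$ and $z_{\mathbf i}=m(\mathbf x_{\mathbf i})-\mathbf v_{\mathbf i}^\top\mathbf r_0$, and define the score

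$$\Psi_{\mathbf n}(\mathbf t)=\frac1N\sum_{\mathbf i}K_{\mathbf i}\mathbf v_{\mathbf i}\,\psi(\varepsilon_{\mathbf i}+z_{\mathbf i}-\mathbf v_{\mathbf i}^\top\mathbf t).$$

We need two facts about it. First, convexity gives $0\ge L_{\mathbf n}(\widehat{\mathbf r})-L_{\mathbf n}(\mathbf r_0+\mathbf t)\ge-(\widehat{\mathbf t}-\mathbf t)^\top\Psi_{\mathbf n}(\mathbf t)$ for any minimizer $\widehat{\mathbf r}$. Thus

$$(\widehat{\mathbf t}-\mathbf t)^\top\Psi_{\mathbf n}(\mathbf t)\ge0\qquad\text{for all }\mathbf t.\tag{4.3}$$

Second, Taylor's formula gives $z_{\mathbf i}=\frac12h^2\mathbf u_{\mathbf i}^\top m''(\mathbf x_0)\mathbf u_{\mathbf i}+o(h^2)$ uniformly on $W$. By (4.2), $N^{-1}\sum K_{\mathbf i}\mathbf v_{\mathbf i}z_{\mathbf i}=\frac12h^2\mathbf M+o(h^2)$ and $N^{-1}\sum K_{\mathbf i}\mathbf v_{\mathbf i}\mathbf v_{\mathbf i}^\top\to\mathbf U$. Hence, by (B4), as $\mathbf n\to\infty$ and $\mathbf t\to\mathbf 0$ jointly,

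$$E\Psi_{\mathbf n}(\mathbf t)=\mathbf J(h^2\mathbf B-\mathbf t)+o(h^2+\|\mathbf t\|).\tag{4.4}$$

*Proof of Theorem 3.1* By (B4), $\psi$ takes both signs, so $\rho(z)\to\infty$ as $|z|\to\infty$. For large $\mathbf n$, the vectors $\mathbf v_{\mathbf i}$ with $K_{\mathbf i}>0$ span $\mathbf R^3$, because $\mathbf U$ is nonsingular. The continuous function $L_{\mathbf n}$ then tends to infinity with $\|\mathbf r\|$ and attains its minimum.

It suffices to prove (3.1) for small $\delta$, and with $2\delta$ in place of $\delta$. Let $T$ be a finite subset of the sphere $\|\mathbf t\|=\delta$ that is a $\kappa\delta$-net for it. For small fixed $\delta$, large $\mathbf n$ and $\mathbf t\in T$,

$$\|E\Psi_{\mathbf n}(\mathbf t)+\mathbf J\mathbf t\|\le\kappa\delta/2,\qquad E\|\Psi_{\mathbf n}(\mathbf t)-E\Psi_{\mathbf n}(\mathbf t)\|^p\le CN^{-p/2}.$$

The first bound follows from (4.4). The second follows from (B5) and Lemma 4.2, applied to each coordinate. In view of (4.3), we may use Lemma 4.3 with $\mathbf w=\widehat{\mathbf t}$, $\mathbf y=\mathbf 0$ and $G=\Psi_{\mathbf n}$. Together with Markov's inequality it gives

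$$P(\|\widehat{\mathbf t}\|\ge2\delta)\le\sum_{\mathbf t\in T}P\big(\|\Psi_{\mathbf n}(\mathbf t)-E\Psi_{\mathbf n}(\mathbf t)\|>\kappa\delta/2\big)=O(N^{-p/2}).$$

Under (2.3), almost sure convergence follows from the Borel–Cantelli lemma. □

For Theorem 3.2 we also need the limit law of the score.

**Lemma 4.4** *Under* (1.2), (B2)–(B6) *and $n_kh\to\infty$ for $k=1,2$, we have $\boldsymbol\xi_{\mathbf n}\xrightarrow{d}\mathcal N(\mathbf 0,\sigma^2\mathbf V)$.*

*Proof* Fix $\mathbf c\in\mathbf R^3\setminus\{\mathbf 0\}$. Put $g=K\mathbf c^\top\mathbf v$ and $X=\mathbf c^\top\boldsymbol\xi_{\mathbf n}=N^{-1/2}\sum g(\mathbf u_{\mathbf i})\psi(\varepsilon_{\mathbf i})$. By (4.2), (B6) and dominated convergence,

$$EX^2=\sum_{\mathbf j\in\mathbf Z^2}E[\psi(\varepsilon_{\mathbf 0})\psi(\varepsilon_{\mathbf j})]\,\frac1N\sum_{\mathbf i}g(\mathbf u_{\mathbf i})g(\mathbf u_{\mathbf i+\mathbf j})\to\sigma^2\mathbf c^\top\mathbf V\mathbf c=:\nu^2.$$

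Let $b\to\infty$ be the number of columns of $W$, and put $q=\lceil\sqrt b\,\rceil$. Choose integers $k\to\infty$ so slowly that $k\varphi(q)\to0$ and $kq/b\to0$. Cut $W$ into $k$ vertical strips whose widths differ by at most one, and delete the last $q$ columns of each. Let $X_j$ be the contribution to $X$ of what remains of the $j$th strip. Each strip has $O(N/k)$ sites, and $o(N)$ sites are deleted in all. So Lemma 4.2 gives

$$\max_j\|X_j\|_p\le Ck^{-1/2},\qquad\Big\|X-\sum_jX_j\Big\|_p\to0.$$

By Lemma 4.1, $|EX_jX_l|\le C\varphi(q)/k$ for $j\ne l$. Consequently

$$\sum_jEX_j^2=E\Big(\sum_jX_j\Big)^2+O(k\varphi(q))\to\nu^2,\qquad\sum_jE|X_j|^p\le Ck^{1-p/2}\to0.$$

Now (4.1) and Lemma D give, for every real $t$,

$$Ee^{\mathrm itX}=\prod_jEe^{\mathrm itX_j}+O(k\varphi(q))+o(1)\to e^{-\nu^2t^2/2}.$$

Since $\mathbf c$ was arbitrary, the lemma follows. □

*Proof of Theorem 3.2* Put

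$$a=h^2+N^{-1/2},\qquad\mathbf y_{\mathbf n}=\big(h^2\mathbf B+N^{-1/2}\mathbf J^{-1}\boldsymbol\xi_{\mathbf n}\big)/a.$$

By Lemma 4.4, $\mathbf y_{\mathbf n}=O_P(1)$. For fixed $\mathbf s\in\mathbf R^3$,

$$\Psi_{\mathbf n}(a\mathbf s)-N^{-1/2}\boldsymbol\xi_{\mathbf n}=\frac1N\sum_{\mathbf i}K_{\mathbf i}\mathbf v_{\mathbf i}\big[\psi(\varepsilon_{\mathbf i}+z_{\mathbf i}-a\mathbf v_{\mathbf i}^\top\mathbf s)-\psi(\varepsilon_{\mathbf i})\big].$$

By (B5), the brackets tend to zero in $L^p$, uniformly on $W$. By Lemma 4.2, the right side therefore differs from its mean $E\Psi_{\mathbf n}(a\mathbf s)$ by $o_P(N^{-1/2})$. With (4.4) this yields

$$\Psi_{\mathbf n}(a\mathbf s)/a=\mathbf J(\mathbf y_{\mathbf n}-\mathbf s)+o_P(1).\tag{4.5}$$

Fix $R,\delta>0$ and a finite $\kappa\delta$-net $T$ for the ball $\|\mathbf s\|\le R+\delta$. With probability tending to one, the remainder in (4.5) has norm at most $\kappa\delta$ at every point of $T$. If also $\|\mathbf y_{\mathbf n}\|\le R$, then by (4.3) Lemma 4.3 applies with $\mathbf w=\widehat{\mathbf t}/a$, $\mathbf y=\mathbf y_{\mathbf n}$ and $G(\mathbf s)=\Psi_{\mathbf n}(a\mathbf s)/a$. Hence

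$$\limsup_{\mathbf n}P\big(\|\widehat{\mathbf t}/a-\mathbf y_{\mathbf n}\|\ge2\delta\big)\le\limsup_{\mathbf n}P(\|\mathbf y_{\mathbf n}\|>R).$$

Letting $R\to\infty$ gives $\widehat{\mathbf t}=a\mathbf y_{\mathbf n}+o_P(a)$, which is (3.2). If $|\mathbf n|h^6=O(1)$, then $a\sqrt N=O(1)$, and (3.3) follows from Lemma 4.4 and Slutsky's theorem. □

## Appendix

These are the four classical results quoted in Sect. 4. In Lemmas B–D, $2<p<\infty$.

**Lemma A** (Hall and Heyde 1980, Theorem A.5) *Suppose that $|P(A\cap B)-P(A)P(B)|\le\alpha$ for all $A\in\mathcal F$ and $B\in\mathcal G$. If $X$ and $Y$ are real, bounded by 1, and measurable for the $\sigma$-fields $\mathcal F$ and $\mathcal G$ respectively, then $|\mathrm{Cov}(X,Y)|\le4\alpha$.*

**Lemma B** (Riesz–Thorin) *A linear operator between complex Lebesgue spaces with norm at most $a$ from $L^2$ to $L^2$, and at most $b$ from $L^\infty$ to $L^\infty$, has norm at most $a^{2/p}b^{1-2/p}$ from $L^p$ to $L^p$.*

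**Lemma C** (Khintchine) *If the $s_j$ are independent uniform signs and the $a_j$ are real numbers, then $E|\sum_js_ja_j|^p\le C_p(\sum_ja_j^2)^{p/2}$, where $C_p$ depends only on $p$.*

**Lemma D** (Lyapunov) *If an array of real centred variables satisfies $\sum_jEX_{nj}^2\to\nu^2>0$ and $\sum_jE|X_{nj}|^p\to0$, then $\prod_jEe^{\mathrm itX_{nj}}\to e^{-\nu^2t^2/2}$ for every real $t$.*

## References

Bradley RC (1992) On the spectral density and asymptotic normality of weakly dependent random fields. J Theor Probab 5:355–373

Bradley RC (1993) Equivalent mixing conditions for random fields. Ann Probab 21:1921–1926

Bradley RC, Tone C (2017) A central limit theorem for non-stationary strongly mixing random fields. J Theor Probab 30:655–674. arXiv:1512.01310

Bryc W, Smoleński W (1993) Moment conditions for almost sure convergence of weakly correlated random variables. Proc Am Math Soc 119:629–635

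Chen J, Zhang LX (2010) Local linear M-estimation for spatial processes in fixed-design models. Metrika 71:319–340

El Machkouri M, Stoica R (2010) Asymptotic normality of kernel estimates in a regression model for random fields. J Nonparametr Stat 22:955–971. arXiv:0907.1519

Hall P, Heyde CC (1980) Martingale limit theory and its application. Academic Press, New York

Hallin M, Lu Z, Tran LT (2004) Local linear spatial regression. Ann Statist 32:2469–2500

Hjort NL, Pollard D (1993) Asymptotics for minimisers of convex processes. Preprint, arXiv:1107.3806

Lee YK, Choi H, Park BU, Yu KS (2004) Local likelihood density estimation on random fields. Statist Probab Lett 68:347–357

Lin Z, Li D, Gao J (2009) Local linear M-estimation in non-parametric spatial regression. J Time Ser Anal 30:286–314

Minty GJ (1962) Monotone (nonlinear) operators in Hilbert space. Duke Math J 29:341–346

Peligrad M (1996) On the asymptotic normality of sequences of weak dependent random variables. J Theor Probab 9:703–715

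Peligrad M, Gut A (1999) Almost-sure results for a class of dependent random variables. J Theor Probab 12:87–104

Peligrad M, Utev S (1997) Central limit theorem for linear processes. Ann Probab 25:443–456

Ritov Y (1987) Tightness of monotone random fields. J R Statist Soc Ser B 49:331–333
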